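# Quadratic Minimization with Several Constraints from One Matrix Pencil

Claude

*Autonomous unpublished manuscript*

**Summary.** Gander showed that the stationary values of a least squares problem with one quadratic constraint are ordered by the Lagrange multiplier. We extend his theorem to any number of quadratic equality constraints, provided all Hessians lie in the span of two matrices, one of them semidefinite. Outside a hyperplane of exceptional multiplier pairs, the multipliers then decide the order of two stationary values. No other family of Hessians has this property for all lower order terms, if there are at least as many unknowns as constraints. We deduce that such a problem has at most six regular strict local minimizers. Six occur in every dimension $n\ge5$.

*Subject Classifications:* AMS: 65F20, 90C20, 90C26.

## 1. Introduction

Let $H_0,\dots,H_m$ be real symmetric $(n\times n)$ matrices and let

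$$f_k(x)=x^TH_kx+2h_k^Tx+\gamma_k,\qquad k=0,\dots,m.$$

We study the problem

$$f_0(x)=\min\quad\text{subject to}\quad f_1(x)=\dots=f_m(x)=0. \tag{1.1}$$

Gander [5] treated the case $m=1$, $f_0=\|Ax-b\|^2$, $f_1=\|Cx-d\|^2-\alpha^2$. His main theorem says that two stationary points $x_1,x_2$ with multipliers $\lambda_1,\lambda_2$ satisfy

$$f_0(x_2)-f_0(x_1)=\frac{\lambda_1-\lambda_2}{2}\,\|C(x_1-x_2)\|^2. \tag{1.2}$$

Hence the largest multiplier gives the solution. For two constraints, the closest result we know is the monotonicity with respect to a partial order of the multipliers studied by Chen and Yuan [3]. For one constraint, under definiteness assumptions, the number of local nonglobal minimizers is also known to be bounded independently of $n$ [1, 8].

In this paper $m$ is arbitrary, and the $H_k$ lie in the span of two symmetric matrices, one of them semidefinite. This class contains Gander's problem and the jointly definite problems of [1]. It also contains the minimization of a linear function on the intersection of an ellipsoid with an arbitrary quadric, where the Hessian of the Lagrange function may be indefinite at the solution.

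We first generalize (1.2) to this class (Theorem 1) and obtain a rule that selects the solution of the last problem (Theorem 2). The ordering then leads to the bound of six regular strict local minimizers (Theorem 3), which is attained (Theorem 4). Finally we show that, for $n\ge m$, the ordering holds for no larger class of Hessians (Theorem 5). Earlier work is discussed further in Sect. 8.

## 2. Assumptions and Notation

Except in Sect. 7 we always make

*Assumption 1.* There are a positive semidefinite matrix $P$, a symmetric matrix $Q$ and numbers $a_k,b_k$ such that

$$H_k=a_kP+b_kQ,\qquad k=0,\dots,m.$$

We fix one such representation. The vectors $h_k$ and the numbers $\gamma_k$ are unrestricted. The next condition is needed only to make certain inequalities strict.

*Assumption 2.* If $w^TPw=w^TQw=0$ then $w=0$.

For $P=C^TC$ and $Q=A^TA$ this is the rank condition of [5].

With $y\in\mathbb R^m$ and $y_0:=1$, the Lagrange function is $L(x,y)=\sum_{k=0}^m y_kf_k(x)$. The *normal equations* are

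$$\sum_{k=0}^m y_k(H_kx+h_k)=0,\qquad f_1(x)=\dots=f_m(x)=0. \tag{2.1}$$

If they hold we call $x$ a *stationary point*. The quadratic part of $L$ has the matrix

$$H(y):=\sum_{k=0}^m y_kH_k=\lambda P+\mu Q,\qquad \lambda:=\sum_{k=0}^m y_ka_k,\quad \mu:=\sum_{k=0}^m y_kb_k.$$

We call $\lambda,\mu$ the *reduced multipliers*. If $\mu\ne0$ we call $t:=\lambda/\mu$ their *ratio*.

A feasible point is *regular* if the gradients of $f_1,\dots,f_m$ are linearly independent there. A regular local minimizer is stationary, and the multipliers of a regular stationary point are unique. A regular stationary point is a *nondegenerate minimizer* if $H(y)$ is positive definite on the tangent space of the feasible set.

## 3. Comparing Two Solutions of the Normal Equations

**Theorem 1.** *Let $x_1,x_2$ be stationary points with reduced multipliers $(\lambda_1,\mu_1)$, $(\lambda_2,\mu_2)$, and put $w=x_1-x_2$. Then*

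$$(\mu_1+\mu_2)\{f_0(x_2)-f_0(x_1)\}=(\lambda_1\mu_2-\lambda_2\mu_1)\,w^TPw, \tag{3.1}$$

$$(\lambda_1+\lambda_2)\{f_0(x_2)-f_0(x_1)\}=(\lambda_2\mu_1-\lambda_1\mu_2)\,w^TQw. \tag{3.2}$$

*Proof.* The Lagrange function with the multipliers of $x_1$ is quadratic in $x$. It has gradient zero at $x_1$ and equals $f_0$ at both points. Its Taylor expansion at $x_1$ therefore gives

$$f_0(x_2)-f_0(x_1)=\lambda_1\,w^TPw+\mu_1\,w^TQw. \tag{3.3}$$

Exchanging the two points we get

$$f_0(x_2)-f_0(x_1)=-\lambda_2\,w^TPw-\mu_2\,w^TQw. \tag{3.4}$$

Adding these equations with the weights $\mu_2,\mu_1$ gives (3.1). The weights $\lambda_2,\lambda_1$ give (3.2). □

Since $w^TPw\ge0$, the multipliers tell us which of the two values is at least as large as the other, unless $\mu_1+\mu_2=0$. If $\mu_1$ and $\mu_2$ have the same sign, (3.1) becomes

$$f_0(x_2)-f_0(x_1)=\frac{\mu_1\mu_2}{\mu_1+\mu_2}\,(t_1-t_2)\,w^TPw. \tag{3.5}$$

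**Corollary 1.** *Among the stationary points with $\mu>0$, the value $f_0$ is a nonincreasing function of the ratio $t$. Among those with $\mu<0$ it is a nondecreasing function of $t$. If Assumption 2 holds, both functions are strictly monotone on the regular stationary points.*

*Proof.* Only strictness remains to be shown. If $t_1\ne t_2$ and the values agree, then (3.1) and (3.2) give $w^TPw=w^TQw=0$. Hence $x_1=x_2$, which contradicts the uniqueness of the multipliers. □

## 4. Selecting the Solution

Corollary 1 arranges the stationary points with $\mu\neq0$ in two chains. We now decide which chain contains the solution of

$$c^Tz=\min\quad\text{subject to}\quad \|z\|^2-1=0,\quad g(z):=z^TGz+2h^Tz+\gamma=0. \tag{4.1}$$

Here $z\in\mathbb R^N$, $N\ge2$, $c\ne0$, and $G$ is any symmetric matrix. An ellipsoid in place of the sphere is reduced to this form by an affine change of variables.

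We take $P=I$ and $Q=G$. Then Assumptions 1 and 2 hold, and $\lambda,\mu$ are the multipliers of the two constraints. Let $z_0:=-c/\|c\|$. If $g(z_0)=0$, then $z_0$ is the solution.

**Theorem 2.** *Let the feasible set of (4.1) be nonempty and consist of regular points.*

(i) *If $g(z_0)>0$, the solutions are exactly the points of largest ratio among the stationary points with $\mu>0$.*

(ii) *If $g(z_0)<0$, the solutions are exactly the points of smallest ratio among the stationary points with $\mu<0$.*

*Proof.* (i) Minimize $c^Tz$ on the compact set $K=\{z:\|z\|=1,\ g(z)\le0\}$. A minimizer with $g<0$ would be a local minimizer on the sphere, hence equal to $z_0\notin K$. So the minimum is attained where $g=0$, and every solution $z^*$ of (4.1) minimizes $c^Tz$ on $K$. By the Karush–Kuhn–Tucker conditions, $z^*$ is stationary with $\mu\ge0$.

If $\mu=0$, then $z^*=-z_0$. This is the unique maximizer on the sphere, so $K=\{z^*\}$. But by regularity there are points of the sphere near $z^*$ with $g<0$. Therefore $\mu>0$, and Corollary 1 gives the assertion.

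(ii) Replace $g$ by $-g$. This changes the signs of $\mu$ and $t$. □

## 5. The Secular Functions

We next describe all stationary points of (4.1) for data in general position. After an orthogonal transformation, $G=-\operatorname{diag}(p_1,\dots,p_N)$. Put

$$R(t):=\sum_{i=1}^N\frac{c_i^2}{t-p_i},\qquad S(t):=t-\gamma+\sum_{i=1}^N\frac{h_i^2}{t-p_i},$$

where $c_i,h_i$ denote the components of $c,h$. Throughout this section we make

*Assumption 3.* We have $N\ge3$, the feasible set is not empty, $p_1>\dots>p_N$, all $c_ih_i\ne0$, and $g(\pm z_0)\ne0$. The real zeros of $S$ are simple, and none of them is a zero of $R$.

The function $R$ has exactly $N-1$ zeros $r_k\in(p_{k+1},p_k)$, all simple. We put $r_0=+\infty$ and $r_N=-\infty$.

Let $g_t(z):=g(z)+t(\|z\|^2-1)$. If $t$ is not one of the $p_i$, substitution gives

$$g_t\bigl(-(G+tI)^{-1}(h+\nu c)\bigr)=\nu^2R(t)-S(t). \tag{5.1}$$

The rational function $\rho:=S/R$ has the value $h_i^2/c_i^2>0$ at $p_i$. Let $D:=\{t:0<\rho(t)<\infty\}$.

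**Lemma 1.** *The components of $D$ are open intervals $I_1,\dots,I_N$ with $p_k\in I_k\subset(r_k,r_{k-1})$, and at most one further interval $I_*$, which contains no $p_k$. The intervals $I_1$ and $I_N$ are unbounded. Every finite endpoint of a component is a simple zero of $RS$.*

*Proof.* For $t>p_1$, Eq. (5.1) with $\nu=0$ gives $-S(t)=\min_z g_t(z)$. This is at most zero, since $g_t$ vanishes at a feasible point. As the zeros of $S$ are simple, $S>0$ for $t>p_1$. In the same way $S<0$ for $t<p_N$. Hence $\rho>0$ outside $(p_N,p_1)$.

In each of the $N-1$ intervals $(p_{k+1},p_k)$ the function $S$ runs from $+\infty$ to $-\infty$, so it has an odd number of zeros there. It has at most $N+1$ zeros altogether. Thus each interval contains one zero, except that at most one interval may contain three.

The function $\rho$ changes sign at these zeros and at $r_k$, and it is finite and nonzero elsewhere. So it has two sign changes between consecutive $p_k$, or four in the exceptional interval. □

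For $\sigma\in\{+,-\}$ and $t\in D$ we define

$$\nu_\sigma(t):=\sigma\sqrt{\rho(t)},\qquad z_\sigma(t):=\left(-\frac{h_i+\nu_\sigma(t)c_i}{t-p_i}\right)_{i=1}^N,\qquad \varphi_\sigma(t):=c^Tz_\sigma(t).$$

We call $\varphi_+$ and $\varphi_-$ the *secular functions*. At $t=p_i$ the numerator $h_i+\nu_\sigma c_i$ vanishes for exactly one sign $\sigma$, and for this sign $z_\sigma$ extends analytically to $p_i$. For the other sign,

$$\varphi_\sigma(t)=-\frac{2\nu_\sigma(p_i)\,c_i^2}{t-p_i}+O(1),\qquad t\to p_i. \tag{5.2}$$

Let $D_\sigma$ be $D$ without the poles of $\varphi_\sigma$.

**Lemma 2.** *Every stationary point of (4.1) is regular and has $\mu\ne0$. Those with $\operatorname{sign}\mu=\sigma$ are exactly the points $z_\sigma(t)$ with $t\in D_\sigma$ and $\varphi_\sigma'(t)=0$. The ratio of such a point is $t$.*

*Proof.* If $\mu=0$ then $z=\pm z_0$, which is not feasible. For $\mu\ne0$ put $\nu=1/(2\mu)$. The normal equations are equivalent to $\|z\|=1$ together with

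$$(G+tI)z+h+\nu c=0,\qquad g_t(z)=0. \tag{5.3}$$

The gradients of the constraints are then $2z$ and $-2(tz+\nu c)$. They are independent because $z\ne\pm z_0$.

We claim that (5.3) holds with $\operatorname{sign}\nu=\sigma$ if and only if $t\in D_\sigma$, $\nu=\nu_\sigma(t)$ and $z=z_\sigma(t)$. If $t$ is not one of the $p_i$, this follows from (5.1), since $R$ and $S$ have no common zero.

Let $t=p_i$. The $i$-th linear equation forces $\nu=-h_i/c_i$, which means that $p_i\in D_\sigma$ and $\nu=\nu_\sigma(p_i)$. The other linear equations determine all components of $z$ except the $i$-th. The equation $g_t(z)=0$ is affine in that component with coefficient $2h_i\ne0$, so it determines that component too. By continuity $z_\sigma(p_i)$ solves (5.3), and the claim follows.

Differentiating $g_t(z_\sigma(t))=0$ and using (5.3), we obtain

$$\|z_\sigma(t)\|^2-1=2\nu_\sigma(t)\,\varphi_\sigma'(t). \tag{5.4}$$

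Thus the remaining equation $\|z\|=1$ is equivalent to $\varphi_\sigma'(t)=0$. □

Replacing $g$ by $-g$ and reversing the order of the coordinates preserves Assumption 3. It turns $\varphi_-(t)$ into $\varphi_+(-t)$ and reverses the numbering of the $I_k$ and of the $r_k$. It is therefore enough to study $\varphi_+$.

**Lemma 3.** *Let $t\in D_+$ and $\varphi_+'(t)=0$.*

(i) *If $t>r_1$, then $\varphi_+''(t)<0$.*

(ii) *If $t<r_1$ and $z_+(t)$ is a nondegenerate minimizer, then $t>r_2$ and $\varphi_+''(t)>0$.*

*Proof.* We omit the subscript $+$. The vector $(G+r_kI)^{-1}c$ lies in $c^\perp$, and $G+r_kI$ maps it to $c$. Hence the quadratic form of $G+tI$, restricted to $c^\perp$, has the eigenvalues $t-r_1<\dots<t-r_{N-1}$ (cf. [6]).

The tangent space at $z=z(t)$ is $T=\{c,z\}^\perp$, a hyperplane of $c^\perp$. Since $\varphi'(t)=0$, the derivative $z'$ lies in $c^\perp$. Differentiating (5.3) and (5.4) gives

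$$(G+tI)z'=-z-\nu'c,\qquad z^Tz'=\nu\varphi''.$$

In particular $z'\ne0$, because $z$ and $c$ are independent. Moreover

$$z'^T(G+tI)z'=-\nu\varphi'',\qquad w^T(G+tI)z'=0\quad\text{for all }w\in T. \tag{5.5}$$

If $t>r_1$, the form is positive definite on $c^\perp$, and (i) follows from (5.5).

In case (ii) the form is positive definite on $T$. So it has at least $N-2$ positive eigenvalues on $c^\perp$, which gives $t>r_2$. If $\varphi''=0$, then $z'\in T$ and the form vanishes at $z'$, which is impossible. If $\varphi''<0$, then $c^\perp=T\oplus\mathbb Rz'$, and by (5.5) the form is positive definite on $c^\perp$. This contradicts $t<r_1$. □

The ordering theorem enters in the next lemma.

**Lemma 4.** *An interval $J\subset D_+$ contains the ratio of at most one nondegenerate minimizer with $\mu>0$.*

*Proof.* By Lemma 2, different stationary points with $\mu>0$ have different ratios. Since $r_1\notin D$, the interval $J$ lies on one side of $r_1$.

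If it lies to the right, then $\varphi_+''<0$ at every zero of $\varphi_+'$ in $J$, so there is at most one such zero.

If it lies to the left, suppose that $t_1<t_2$ in $J$ belong to nondegenerate minimizers. By Lemma 3 both are strict local minimizers of $\varphi_+$. The maximum of $\varphi_+$ on $[t_1,t_2]$ is therefore attained at an interior point $\bar t$, and $\varphi_+(\bar t)>\varphi_+(t_1)$. By Lemma 2, $z_+(\bar t)$ is a stationary point with $\mu>0$. It has both a larger ratio and a larger value than $z_+(t_1)$, contrary to Corollary 1. □

**Lemma 5.** *The function $\varphi_+'$ has exactly one zero in $I_1\cap D_+$ if $g(z_0)>0$, and none if $g(z_0)<0$.*

*Proof.* Suppose first that $p_1$ is a pole of $\varphi_+$. If $\varphi_+'$ had a zero in $I_1$ to the left of $p_1$, then by Lemma 3(i) $\varphi_+$ would decrease from there up to $p_1$. This contradicts (5.2). Put $J=(p_1,\infty)$. By (5.2), $\varphi_+'$ is positive near the left end of $J$.

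If $p_1$ is not a pole, put $J=I_1$. Near the left end of $J$ we have $R<0$, so that

$$\varphi_+(t)=-\sum_{i=1}^N\frac{c_ih_i}{t-p_i}+\sqrt{R(t)S(t)}.$$

This endpoint is a simple zero of $RS$, so $\varphi_+'$ is again positive near it.

In both cases Lemma 3(i) shows that $\varphi_+'$ has at most one zero in $J$, and that it has one exactly when it is negative for large $t$. As $t\to\infty$ we have $\nu_+(t)/t\to1/\|c\|$, and hence $z_+(t)\to z_0$. By (5.3) and (5.4),

$$2\nu_+(t)\varphi_+'(t)=-g(z_+(t))/t.$$

So for large $t$ the sign of $\varphi_+'$ is that of $-g(z_0)$. □

## 6. The Number of Local Minimizers

We return to problem (1.1). Assumptions 2 and 3 are not required in this section.

**Theorem 3.** *Under Assumption 1, problem (1.1) has at most six regular strict local minimizers, whatever the values of $m$ and $n$.*

*Proof.* Suppose there are seven.

a) *Reduction to two constraints.* Introduce new scalar unknowns $u,v$, and put

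$$F_k:=a_ku+b_kv+2h_k^Tx+\gamma_k,\qquad q:=x^TPx-u,\qquad g:=x^TQx-v.$$

Let $E\subset\mathbb R^{n+2}$ be the affine subspace $F_1=\dots=F_m=0$. The map $x\mapsto(x,x^TPx,x^TQx)$ identifies (1.1) with the minimization of the affine function $F_0$ on $E$ subject to $q=g=0$. The function $q$ is convex.

Regular points remain regular. Indeed, suppose that

$$\alpha\nabla q+\beta\nabla g+\sum_{k=1}^m\eta_k\nabla F_k=0.$$

The last two components give $\alpha=\sum\eta_ka_k$ and $\beta=\sum\eta_kb_k$. The others then give $\sum\eta_k\nabla f_k=0$, so all coefficients vanish.

Thus $N:=\dim E\ge2$. If $N=2$, there are at most four regular feasible points by Bézout's theorem. So $N\ge3$. We identify $E$ with $\mathbb R^N$ and write the objective as $c^Tz$ plus a constant.

b) *Perturbation.* The regular feasible points form a manifold $M$. Each of the seven minimizers has a compact neighbourhood in $M$ on whose boundary the objective is strictly larger than at the minimizer. We choose these neighbourhoods disjoint. After any sufficiently small change of $c$, each of them still has a local minimizer in its interior.

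By Sard's theorem, almost every linear function has only nondegenerate critical points on $M$ [7, Chap. 1, §7]. We may therefore assume that there are seven nondegenerate minimizers. The Jacobian of the normal equations is nonsingular at such points. Hence they persist, as nondegenerate minimizers, under all sufficiently small changes of the coefficients.

Add a small positive multiple of $\|z\|^2$ to $q$. Then $q$ is strictly convex and has a zero with nonzero gradient. An affine change of variables and a scaling of $q$ bring the problem into the form (4.1).

Next perturb $G$ so that its eigenvalues are simple, diagonalize it, and perturb $c,h$ so that all $c_ih_i\neq0$. The conditions on $S$ and on $g(\pm z_0)$ exclude only finitely many values of $\gamma$. We thus arrive at a problem that satisfies Assumption 3 and has seven nondegenerate minimizers.

c) *Counting.* By Lemma 3, a nondegenerate minimizer with $\mu>0$ has $t>r_2$, so its ratio lies in $I_1$, $I_2$ or $I_*$. By symmetry, one with $\mu<0$ has $t<r_{N-2}$, so its ratio lies in $I_N$, $I_{N-1}$ or $I_*$. Lemmas 4 and 5, applied to $g$ and to $-g$, give the following bounds.

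- The cases $\mu>0$, $t\in I_1$ and $\mu<0$, $t\in I_N$ together give at most one point. The first requires $g(z_0)>0$ and the second $g(z_0)<0$.
- The case $\mu>0$, $t\in I_2$ gives at most two points, and at most one unless $p_2$ is a pole of $\varphi_+$.
- The case $\mu<0$, $t\in I_{N-1}$ gives at most two points, and at most one unless $p_{N-1}$ is a pole of $\varphi_-$.
- The interval $I_*$ gives at most one point for each sign of $\mu$.

If $N\ge4$, then $r_{N-2}\le r_2$. Since $r_2\notin I_*$, only one sign of $\mu$ can contribute in $I_*$. The total is at most $1+2+2+1=6$.

If $N=3$, then $p_2=p_{N-1}$ is a pole of only one secular function. The total is at most $1+3+2=6$. In both cases we have a contradiction. □

**Theorem 4.** *For every $n\ge5$ there are two ellipsoidal surfaces in $\mathbb R^n$ and a linear function that has six regular strict local minimizers on their intersection.*

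*Proof.* We start from a problem with two circles of local minimizers and split each circle into three minimizers. The unknowns are $u,v\in\mathbb R^2$, $s\in\mathbb R$ and $w\in\mathbb R^{n-5}$. With $\kappa=10/11$ and $\psi(u)=u_2(36u_1+47)$, let $f_0=s$ and

$$\begin{aligned}
f_1&=\|v\|^2+\|w\|^2-\kappa s^2-50s(1-s+u_1)+\varepsilon^2\psi(u),\\
f_2&=\|u\|^2+\|w\|^2-\kappa(1-s)^2+\tfrac1{25}(1-s)(s+v_1)+\varepsilon^2\psi(v).
\end{aligned}$$

For $\varepsilon=0$ the quadratic part of $q:=f_1/25+f_2$ is

$$(u_1-s)^2+u_2^2+\tfrac1{25}\bigl\{(v_1-\tfrac s2)^2+v_2^2\bigr\}+\tfrac{26}{25}\|w\|^2+\tfrac1{220}s^2.$$

Hence $q$ and $q+\delta f_1$ are strictly convex for small $\varepsilon$ and small $\delta>0$. They define the same feasible set as $f_1,f_2$, with the same regular points. It remains to find six minimizers.

Substitute $u=r(\cos\theta,\sin\theta)$, $(v,w)=\varepsilon\xi$ and $s=\varepsilon^2\tau$. The functions $f_1/\varepsilon^2$ and $f_2$ extend smoothly to $\varepsilon=0$, where the constraints become

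$$\|\xi\|^2+\psi(u)-50\tau(1+u_1)=0,\qquad r^2-\kappa=0.$$

Their Jacobian with respect to $(\tau,r)$ is nonsingular at $r=\sqrt\kappa$, because $1+u_1\ge1-\sqrt\kappa>0$. Locally, therefore, $\tau$ and $r$ are smooth functions of $(\theta,\xi,\varepsilon)$, and

$$\tau(\theta,\xi,0)=\frac{\|\xi\|^2+\psi(u)}{50(1+u_1)},\qquad u=\sqrt\kappa\,(\cos\theta,\sin\theta). \tag{6.1}$$

On this circle

$$\frac{d}{d\theta}\,\frac{\psi(u)}{1+u_1}=36u_1+\frac{11(u_1+\kappa)}{(1+u_1)^2}=\frac{(2u_1+1)(3u_1+2)(6u_1+5)}{(1+u_1)^2}.$$

Since $5/6<\sqrt\kappa$, this derivative has six simple zeros in a period, and three of them are minimizers. So (6.1) has three local minimizers with $\xi=0$ and positive definite Hessian. They persist for small $\varepsilon\ne0$. For such $\varepsilon$ the substitution is a local change of coordinates, and we obtain three regular strict local minimizers with $s=O(\varepsilon^2)$.

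Now substitute $v=r(\cos\theta,\sin\theta)$, $(u,w)=\varepsilon\xi$ and $s=1+\varepsilon^2\tau$ in $f_2/\varepsilon^2$ and $f_1$. At $\varepsilon=0$ we get

$$r^2=\kappa,\qquad \tau=25\,\frac{\|\xi\|^2+\psi(v)}{1+v_1}.$$

The same argument gives three more minimizers, with $s=1+O(\varepsilon^2)$. □

## 7. Necessity of the Pencil Assumption

Let $H_0,\dots,H_m$ now be arbitrary symmetric matrices. We call $\bar y\in\mathbb R^m$ *ambiguous* if there is an $e\in\mathbb R^m$ with the following property. For one choice of the $h_k,\gamma_k$ there are regular stationary points $x_1,x_2$ with the multipliers $\bar y+e$, $\bar y-e$ and $f_0(x_1)<f_0(x_2)$. For another choice there are such points with the same multipliers and $f_0(x_1)>f_0(x_2)$.

**Theorem 5.** *Let $n\ge m\ge1$. If Assumption 1 holds, all ambiguous vectors lie in one affine hyperplane. If it fails, every $\bar y$ for which $H(\bar y)$ is indefinite is ambiguous, and these vectors form a nonempty open set.*

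We use the following form of Finsler's lemma [9, Sect. 2]. *If $B$ is indefinite and $w^TWw\ge0$ whenever $w^TBw=0$, then $W+\tau B$ is positive semidefinite for some real $\tau$.* Applied to $W$ and $-W$, it shows that a form vanishing on the cone $w^TBw=0$ is a multiple of $B$.

*Proof.* Let Assumption 1 hold. By (3.1), the affine function $y\mapsto\mu$ vanishes at every ambiguous vector. If it vanishes identically, then (3.3) shows that no vector is ambiguous. This proves the first statement.

Let Assumption 1 fail, and let $V$ be the span of $H_0,\dots,H_m$. Then $\dim V\ge2$. A linear space of real functions of dimension at least two contains a function taking both signs, since its values can be prescribed at two suitable points. So $V$ contains an indefinite matrix. Perturbing its coefficient of $H_0$ if necessary, and dividing by that coefficient, we obtain an indefinite $H(\bar y)$. Indefiniteness is an open condition.

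Fix any such $\bar y$, and put $B=H(\bar y)$ and $K=\{w:w^TBw=0\}$. Suppose that no form in $V$ takes both signs on $K$. Then the restrictions of these forms to $K$ make up a space of dimension at most one. By Finsler's lemma, $V$ is spanned by $B$ and a positive semidefinite matrix, which we have excluded. Since $V$ is spanned by $B,H_1,\dots,H_m$, some $W=\sum_{k=1}^me_kH_k$ takes both signs on $K$.

Let $w\in K$ with $w^TWw\ne0$. As $Bw\perp w$, we can choose $h_1,\dots,h_m\perp w$ with $\sum e_kh_k=-Bw$. Put

$$h_0=-Ww-\sum_{k=1}^m\bar y_kh_k,\qquad \gamma_k=-w^TH_kw.$$

Then $(w,\bar y+e)$ and $(-w,\bar y-e)$ solve (2.1), and

$$f_0(-w)-f_0(w)=4\,w^TWw.$$

This difference has either sign, according to the choice of $w$.

It remains to make both points regular. Suppose, say, that $e_m\ne0$. For $k<m$ take $h_k=\beta d_k$ with orthonormal vectors $d_k\perp w$, and determine $h_m$ from $\sum e_kh_k=-Bw$. The constraint gradients at $\pm w$ span the same space as

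$$\pm H_kw+\beta d_k\quad(k<m)\qquad\text{and}\qquad \pm Ww-Bw.$$

The last vector is not orthogonal to $w$, so these vectors are independent for large $\beta$. □

## 8. Special Cases and Earlier Results

*One constraint.* In Gander's problem $P=C^TC$, $Q=A^TA$ and $\mu=1$. Equation (3.1) is then (1.2), and (3.2) is Theorem 2 of [5]. For the sphere, the ordering is due to Forsythe and Golub [4]. The identity in that case goes back to an unpublished note of Kahan described in [5]; see also Spjøtvoll [10]. Wang, Song and Xia [11] carried the ordering over to the ball and to $p$-regularized problems.

Martínez [8] proved that a quadratic function on a sphere has at most one local nonglobal minimizer. Lemma 3 is the counterpart of his test by the derivative of the secular function. Ai, Zhang and Yuan [1] obtained the sharp bound of two local nonglobal minimizers for one quadratic constraint, when some combination of $H_0$ and $H_1$ is definite. These problems satisfy Assumption 1. Theorem 3 does not replace the smaller bounds known for them, and Theorem 4 shows that the whole class needs the constant six.

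*Two constraints.* The monotonicity result of Chen and Yuan [3] concerns two ellipsoidal inequality constraints and a partial order of the multipliers. Under Assumption 1, and for equality constraints, Theorem 1 compares every pair with $\mu_1+\mu_2\ne0$. Indefinite members of a pencil, such as $G+tI$ for $t\in I_1$, $t<p_1$, were used earlier by Yildiran [12] to describe the convex hull of a set given by two quadratic inequalities.

*A residual norm with a linear term.* Consider

$$\Phi(x):=\|Ax-b\|+c^Tx=\min\quad\text{subject to}\quad\|Cx-d\|=\alpha.$$

Introduce an unknown $s$, the constraint $\|Ax-b\|^2-s^2=0$ and the objective $s+c^Tx$. A stationary point with $s=\|Ax-b\|>0$ has $\mu=1/(2s)$ and satisfies

$$(A^TA+tC^TC)x=A^Tb+tC^Td-sc.$$

For two such points, (3.5) gives

$$\Phi(x_2)-\Phi(x_1)=\frac{t_1-t_2}{2(s_1+s_2)}\,\|C(x_1-x_2)\|^2.$$

For $c=0$ this is again (1.2). The points with $s<0$ belong to the objective $c^Tx-\|Ax-b\|$. This objective arises when one variable is eliminated from a bilinear problem on two balls, a problem that Burer and Anstreicher [2] solve globally by conic methods.

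## 9. Example

We minimize $-16z_1-15z_2$ in $\mathbb R^3$ subject to

$$\|z\|^2-25=0,\qquad g(z)=(z_2-3)(z_2-4)=0.$$

The normal equations have four solutions:

| $z^T$ | $\lambda$ | $\mu$ | $t$ | value |
|---|---|---|---|---|
| $(4,3,0)$ | $2$ | $-3$ | $-2/3$ | $-109$ |
| $(3,4,0)$ | $8/3$ | $-19/3$ | $-8/19$ | $-108$ |
| $(-4,3,0)$ | $-2$ | $-27$ | $2/27$ | $19$ |
| $(-3,4,0)$ | $-8/3$ | $109/3$ | $-8/109$ | $-12$ |

The first three points form the chain $\mu<0$, and their values increase with $t$. The minimizer on the whole sphere has $z_2=75/\sqrt{481}\in(3,4)$, so $g<0$ there. Theorem 2(ii) therefore selects the first point.

This point does not have the largest $\lambda$, and its multipliers are not comparable componentwise with those of the second point. Its matrix $\lambda I+\mu G=\operatorname{diag}(2,-1,2)$ is indefinite, so the usual sufficient condition for a global minimum does not detect it either.

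## 10. Final Remarks

Suppose that the hypotheses of Theorem 2(i) and Assumption 3 hold. Since $I_1$ is the rightmost component of $D$, the solution of (4.1) is $z_+(t^*)$, where $t^*$ is the zero of $\varphi_+'$ given by Lemma 5. Once $G$ is diagonalized, $t^*$ can be found by bisection with $O(N)$ operations per step.

Theorem 3 counts only minimizers that are strict and regular. We have not determined the exact maximum for $n<5$, nor what replaces Theorem 3 for a pencil without a nonzero semidefinite member.
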